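\documentclass[runningheads]{llncs}
\usepackage{amssymb,amsmath}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\coNP}{\mathrm{coNP}}
\newcommand{\AC}{\mathrm{AC}^0}
\newcommand{\Conf}{\mbox{\sc conflict}}
\newcommand{\Th}{\mathit{Th}}
\newcommand{\eps}{\varepsilon}
\newcommand{\neps}{{\bar\varepsilon}}
\begin{document}

\title{Paraconsistent Reasoning in Signed Systems: A Trichotomy for Conflict Membership over All Finite Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Trichotomy for Signed Systems over Finite Domains}
\institute{}
\maketitle

\begin{abstract}
Signed systems reason from an inconsistent theory by restoring the classical meaning of a maximal set of atoms. An atom is restored in every extension exactly if it belongs to no minimal conflict. We classify the complexity of membership in a minimal conflict for every finite set of formula schemes in negation normal form, over every finite domain of values. The problem is in $\AC$, $\NP$-complete, or $\Sigma_2^P$-complete. The first case occurs when the schemes admit only minimal conflicts of bounded size, so there is no other tractable case unless $\mathrm P=\NP$. If the schemes include all facts $p=d$, the same two boundaries govern credulous and prudent unsigned consequence for fixed queries. As a corollary, we determine for every finite structure $A$ the complexity of deciding whether a vertex lies in a minimal induced substructure without a homomorphism to $A$.
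\end{abstract}

\section{Introduction}

The signed systems of Besnard and Schaub~\cite{BS} make a theory consistent by separating each atom from its negation. Default rules then reconnect as many atoms as consistency permits. Besnard, Schaub, Tompits, and Woltran~\cite{BSTW} translated the resulting consequence relations into quantified Boolean formulas (QBFs), and placed them at the second level of the polynomial hierarchy. This raises the question of when a QBF solver is really needed, when a satisfiability solver is enough, and when no search is needed at all.

We study this question for theories built from a fixed finite set $\Gamma$ of formula schemes in negation normal form. Atoms may range over any finite domain. The basic task, $\Conf(\Gamma)$, is to decide whether some extension fails to restore a given atom. Prudent reasoning uses precisely the atoms for which the answer is no. We associate a finite relational structure $H$ with $\Gamma$ and prove the following.
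\begin{enumerate}
\item If $H$ has finite duality, then $\Conf(\Gamma)$ is in $\AC$.
\item If $H$ has a weak near-unanimity polymorphism but not finite duality, then $\Conf(\Gamma)$ is $\NP$-complete.
\item In all other cases, $\Conf(\Gamma)$ is $\Sigma_2^P$-complete.
\end{enumerate}
If $\Gamma$ contains all facts $p=d$, the corresponding classification holds for credulous and prudent unsigned consequence with fixed queries.

These lower bounds do not follow by the usual reductions between constraint languages. Such reductions introduce auxiliary atoms and expect them to behave classically. In a signed system, an extension may give up any atom, including one inside a gadget or one that represents a constant. We therefore need gadgets whose behaviour is known however they are damaged.

We give two such constructions. First, we show that every language with unbounded conflicts simulates connectivity in bipartite graphs under vertex deletion. Second, for languages without a weak near-unanimity polymorphism, we build minimal clause gadgets that still support unit propagation. Combined with the hardness of approximate hypergraph colouring, they encode QBFs.

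Section~\ref{sec:found} fixes notation and states the results we use. Section~\ref{sec:signed} presents signed systems over finite domains. The two constructions occupy Section~\ref{sec:red}. Section~\ref{sec:compl} derives the classification and compares it with earlier work, and Section~\ref{sec:disc} discusses its scope.

\section{Foundations}\label{sec:found}

\subsection{Preliminary Notation}

Fix a finite domain $D$ with at least two elements. A \emph{literal} has the form $p=d$, where $p$ is an atom and $d\in D$. \emph{Formulas} are built from literals by $\wedge$ and $\vee$. We write $p\neq d$ for the disjunction of the other literals of $p$. For $D=\{0,1\}$, these are the propositional formulas in negation normal form without $\top$ and $\bot$.

A \emph{language} is a finite set $\Gamma$ of formulas $\psi(x_1,\dots,x_r)$, called \emph{schemes}. A \emph{$\Gamma$-theory} is a finite set of instances of schemes, obtained by substituting atoms, not necessarily distinct, for the variables. We say that $\Gamma$ \emph{has facts} if it contains $x=d$ for every $d\in D$.

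An \emph{interpretation} $h$ maps atoms to $D\cup\{*\}$. It makes $p=d$ true iff $h(p)\in\{d,*\}$, and it is a \emph{model} of a theory if it makes all its formulas true. An atom with value $*$ is \emph{starred}. Starring atoms, or individual argument positions, preserves truth. A formula with all its atoms starred is true.

The \emph{template} of $\Gamma$ is the structure $H$ on $D$ with a relation $\psi_I$ for each scheme $\psi$ and each nonempty set $I$ of its argument positions. The relation $\psi_I$ consists of the tuples in $D^I$ that make $\psi$ true when the other positions are starred. A \emph{constraint} is an application of some $\psi_I$ to arguments. It is evaluated through $\psi$, so its arguments may be starred too.

\subsection{Constraint Satisfaction}

$\mathrm{CSP}(H)$ asks whether a finite structure has a homomorphism to $H$. A structure without one is an \emph{obstruction}. It is \emph{critical} if none of its proper substructures, induced or not, is an obstruction. Distances in a structure are measured by regarding elements of a common tuple as adjacent. $H$ has \emph{finite duality} if there is a finite set of obstructions such that every obstruction receives a homomorphism from one of them.

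$H$ is a \emph{core} if all its endomorphisms are automorphisms. A \emph{weak near-unanimity} (WNU) polymorphism is a homomorphism $f:H^n\to H$, $n\geq2$, satisfying $f(y,x,\dots,x)=f(x,y,\dots,x)=\dots=f(x,\dots,x,y)$.

A \emph{definition} is an existentially quantified conjunction of constraints whose arguments are variables or elements of $D$, called \emph{parameters}. Equality between variables is not allowed. A relation on $D$ is \emph{definable} if it has a definition. We use the same letter for both, and write $R(c,\cdot)$ for $\{d\mid R(c,d)\}$. For $\eps\in\{0,1\}$, we put $\neps=1-\eps$.

\begin{proposition}[{\cite[Theorem 2.5 and Corollary 4.5]{LLT}}]\label{prop:llt}
$H$ has finite duality iff its critical obstructions have bounded diameter. In that case its core has a near-unanimity polymorphism, so $H$ has a WNU polymorphism.
\end{proposition}

\begin{proposition}[\cite{Bulatov,Zhuk}]\label{prop:bz}
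If $H$ has a WNU polymorphism, then $\mathrm{CSP}(H)$ is in $\mathrm P$.
\end{proposition}

\begin{proposition}[\cite{BJ,BJK,MM}]\label{prop:bit}
If $H$ has no WNU polymorphism, there are disjoint nonempty sets $A_0,A_1\subseteq D$ such that, for every $\rho\subseteq\{0,1\}^n$, the relation
$\bigcup_{(\eps_1,\dots,\eps_n)\in\rho}A_{\eps_1}\times\dots\times A_{\eps_n}$
is definable.
\end{proposition}

Proposition~\ref{prop:bit} is usually stated with equality allowed. This makes no difference. It suffices to define the unary relations and the clauses, and neither forces two distinct free variables to be equal. Hence all equalities can be removed by substitution.

A colouring of a hypergraph is required to leave no edge monochromatic.

\begin{proposition}[\cite{DRS}]\label{prop:drs}
For each $k\geq2$, there is a polynomial-time map from CNF formulas to $3$-uniform hypergraphs that sends satisfiable formulas to $2$-colourable hypergraphs and unsatisfiable formulas to hypergraphs that are not $k$-colourable.
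\end{proposition}

\section{Signed Systems}\label{sec:signed}

\subsection{Basic Approach}

Let $W$ be a theory. We work over a finite set of atoms containing those of $W$ and of the query. The signed theory $W^\pm$ replaces each literal $p=d$ by a new Boolean atom $p^d$. For a set $S$ of atoms, $\Th(S)$ is the classical deductive closure of
\[
W^\pm\cup\{(p=d)\equiv p^d\mid p\in S,\ d\in D\},
\]
where each unsigned atom takes exactly one value in $D$. We call $S$ \emph{restorable} if $\Th(S)$ is consistent. A \emph{conflict} is a minimal set that is not restorable. An atom is \emph{free} if it belongs to every maximal restorable set.

\begin{definition}
For an unsigned formula $\varphi$, credulous, skeptical, and prudent consequence are given by
\begin{itemize}
\item[] $W\vdash_c\varphi$ iff $\varphi\in\Th(S)$ for some maximal restorable $S$;
\item[] $W\vdash_s\varphi$ iff $\varphi\in\Th(S)$ for every maximal restorable $S$;
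\item[] $W\vdash_p\varphi$ iff $\varphi\in\Th(S)$ for the set $S$ of free atoms.
\end{itemize}
The problem $\Conf(\Gamma)$ asks, given a $\Gamma$-theory and an atom, whether the atom belongs to a conflict.
\end{definition}

For $D=\{0,1\}$, the maximal restorable sets correspond to the extensions of the default theory $(D_\Sigma,W^\pm)$, by the characterisations in~\cite[Section 4.1]{BSTW}. The three relations are then the unsigned relations of that paper. For instance, $\{p,q,\neg p\vee\neg q\}$ has the single conflict $\{p,q\}$, and neither atom is free.

\subsection{Formal Properties}

An \emph{$S$-model} is a model that stars no atom of $S$.

\begin{lemma}\label{lem:basic}
\begin{enumerate}
\item $S$ is restorable iff $W$ has an $S$-model.
\item An atom $p$ lies in a conflict iff it is not free, iff there is a restorable $S$ such that $S\cup\{p\}$ is not restorable.
\item $\varphi\in\Th(S)$ iff, for every classical assignment $\eta$ to the atoms of $\varphi$ that falsifies $\varphi$, the set $S$ is not restorable for the theory $W_\eta$ obtained by adding the facts $p=\eta(p)$ to $W$.
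\end{enumerate}
\end{lemma}

\begin{proof}
Since $W^\pm$ is positive, we may make all $p^d$ true when $p\notin S$, which amounts to starring $p$. The unsigned atom $p$ is then unconstrained in $\Th(S)$. This gives (1) and (3).

For (2), a maximal restorable set omitting $p$ cannot be extended by $p$. If a restorable $S$ cannot be extended by $p$, every conflict in $S\cup\{p\}$ contains $p$. Finally, if $p$ lies in a conflict $C$, a maximal restorable superset of $C\setminus\{p\}$ omits $p$. \qed
\end{proof}

\begin{lemma}\label{lem:csp}
Restorability for $\Gamma$-theories reduces in polynomial time to $\mathrm{CSP}(H)$. If $H$ has finite duality, the conflicts of $\Gamma$-theories have bounded size.
\end{lemma}

\begin{proof}
Given $S$, replace each $\psi(p_1,\dots,p_r)$ in $W$ by its constraint $\psi_I$, where $I=\{i\mid p_i\in S\}$, and drop it if $I$ is empty. The resulting structure on $S$ maps to $H$ iff $S$ is restorable. Under finite duality, failure is witnessed by a bounded number of constraints. The same constraints arise from the set $S'\subseteq S$ of their arguments, so $S'$ is not restorable. \qed
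\end{proof}

\section{Reductions}\label{sec:red}

Throughout this section, $H$ does not have finite duality.

\subsection{Normalisation}

We begin with three simplifications.

First, we may use arbitrary constraints in theories. Add a new atom $p_*$ and the instances $\psi(p_*,\dots,p_*)$ of all schemes. If $p_*$ could take a value $d\in D$, every structure would map to $H$ by the constant $d$, and $H$ would have finite duality. So every model stars $p_*$, and $\psi_I$ is expressed by putting $p_*$ in the positions outside $I$. We leave $p_*$ implicit and never include it in a set $S$.

Second, we may assume that $H$ is a core. Applying an endomorphism of $H$ to the unstarred values of a model gives another model. Hence restricting $D$ to a core retract leaves the restorable sets unchanged. It also does not affect finite duality or the existence of a WNU polymorphism. If $\Gamma$ has facts, then $H$ is already a core.

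Third, we represent parameters by atoms. The \emph{frame} has the atoms $K=\{k_d\mid d\in D\}$, and a constraint $R(k_{d_1},\dots,k_{d_r})$ for each relation $R$ of $H$ and each $(d_1,\dots,d_r)\in R$. In a $K$-model $h$, the map $d\mapsto h(k_d)$ is an automorphism. After applying its inverse, we have $h(k_d)=d$ for all $d$. If $\Gamma$ has facts, every model of the frame satisfies $h(k_d)\in\{d,*\}$.

A \emph{copy} of a definition consists of its constraints, with fresh atoms for the quantified variables and $k_d$ for each parameter $d$. The proofs must also cover sets $S$ that omit part of $K$.

We repeatedly use the following observation. Starring a variable of a definition gives a definition without that variable, because $H$ contains all relations $\psi_I$.

\subsection{Links}

Two tuples are \emph{neighbours} if they differ in one coordinate. A relation is \emph{connected} if its neighbour graph has at most one component. The first half of the next proof is the interpolation argument of~\cite{LLT}, in the form suggested by~\cite{BBDL}.

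\begin{lemma}\label{lem:theta}
Some definable relation $\theta$ is an equivalence relation with at least two classes on a subset $D_\theta$ of $D$.
\end{lemma}

\begin{proof}
Call maps $f_1,f_2:D^2\to D$ \emph{compatible} if
\[
\bigl(f_{j_1}(d_1,e_1),\dots,f_{j_r}(d_r,e_r)\bigr)\in R
\]
for all relations $R$ of $H$, all $\bar d,\bar e\in R$, and all $\bar j\in\{1,2\}^r$. The tables of compatible pairs form a definable relation of arity $2|D|^2$. It contains $(\pi_1,\pi_1)$ and $(\pi_2,\pi_2)$, where $\pi_1,\pi_2$ are the projections.

Suppose this relation is connected. Neighbouring pairs share one map, so there is a sequence $\pi_1=g_0,\dots,g_N=\pi_2$ in which consecutive maps are compatible. By Proposition~\ref{prop:llt}, some critical obstruction $O$ has tuples $\tau,\tau'$ at distance at least $N$. Let $h$ and $h'$ be homomorphisms to $H$ from $O-\tau'$ and $O-\tau$, respectively. Put
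\[
h''(o)=g_{\min(N,\,\mathrm{dist}(o,\tau))}\bigl(h(o),h'(o)\bigr).
\]
This map agrees with $h$ on $\tau$ and with $h'$ on $\tau'$. It preserves every other tuple by compatibility. So $O$ maps to $H$, a contradiction.

Now let $E$ be a disconnected definable relation of least arity $n$. Clearly $n\geq2$. Suppose $n\geq3$. The projection of $E$ to its first $n-1$ coordinates is connected. Two tuples with equal or neighbouring projections agree on some $n-2$ coordinates. Fixing these by parameters gives a binary definable relation, which is connected. Thus $E$ is connected, a contradiction.

Hence $E$ is the edge set of a bipartite graph with at least two nontrivial components. Take $\theta=(E\circ E^{-1})^{|D|}$. \qed
\end{proof}

Let $F(x,\bar y)$ be a satisfiable quantifier-free definition, where $\bar y$ has length $m$. Regard $F$ as a bipartite graph between its projections $F_1\subseteq D$ and $F_2\subseteq D^m$. A value $c\in D\cup\{*\}$ is \emph{neutral} if $F(c,z)$ holds for all $z\in F_2$. A tuple $z\in(D\cup\{*\})^m$ is \emph{neutral} if $F(c,z)$ holds for all $c\in F_1$. The value $*$ is neutral. Any other neutral value lies in $F_1$, so $F(c,z)$ holds whenever $c$ and $z$ are both neutral.

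The next lemma provides gadgets that transmit information when complete, and can be made neutral as soon as one atom is lost.

\begin{lemma}\label{lem:link}
There are a quantifier-free definition $F(x,\bar y)$ with $m\geq1$, definitions $U(x)$ and $V(\bar y)$, and pairs $(a_0,b_0),(a_1,b_1)\in F\cap(U\times V)$ with the following properties.
\begin{enumerate}
\item The bipartite graph $F\cap(U\times V)$ has no walk from $a_0$ to $a_1$.
\item For each variable of $U$, free or quantified, the constraints of $U$ have a model that stars exactly this variable and makes $x$ neutral. The same holds for $V$ and $\bar y$.
\item For some definable $\Lambda\subseteq D^2$, the sets $\Lambda(a_0,\cdot)$ and $\Lambda(a_1,\cdot)$ are nonempty and disjoint.
\end{enumerate}
\end{lemma}

\begin{proof}
A \emph{link} consists of a quantifier-free definition $F(x,\bar y)$ and a definable relation $L\subseteq F\times D_\theta$ satisfying two conditions. Here $w$ is called a \emph{label} of $c$ and of $z$ if $(c,z,w)\in L$.
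\begin{itemize}
\item[(L1)] Two $\theta$-inequivalent labels occur in $L$.
\item[(L2)] If $F(c,z)$ holds, every label of $c$ is $\theta$-equivalent to every label of $z$.
\end{itemize}
These conditions force $m\geq1$. A link exists: write $\theta(x,y)$ as $\exists\bar u\,F(x,y,\bar u)$, let $\bar y=(y,\bar u)$, and let $L$ be $F(x,\bar y)\wedge\theta(x,w)$.

Choose a link $(F,L_0)$ with $m$ least and, subject to this, with the fewest pairs in $F$. The following holds for every link $(F,L)$ with this $F$.
\begin{quote}
$(\dagger)$ A value or tuple, possibly with stars, is neutral if it is $F$-adjacent to two objects that carry inequivalent labels.
\end{quote}
Indeed, let $c$ be such a value. Add the conjunct $F(c,\bar y)$ to both $F$ and $L$. The two labels survive, and (L2) is inherited, so we obtain a link. By minimality no pair of $F$ has been lost, which says that $c$ is neutral. For a tuple $z$, add $F(x,z)$ instead.

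By (L1) and (L2), no value labelled by $L_0$ is neutral. Among the definitions of sets that contain all these values and no neutral value, choose $U$ with the fewest quantified variables. Choose $V$ likewise for the tuples. Then choose a maximal $L$ such that $(F,L)$ is a link and
\[
L_0\subseteq L\subseteq U\times V\times D_\theta .
\]
Pick $(a_0,b_0,w_0),(a_1,b_1,w_1)\in L$ with $w_0,w_1$ inequivalent.

(1) Consider the definable relation
\[
L'=\{(c,z,w)\mid U(c)\wedge F(c,z)\wedge\exists c'\,L(c',z,w)\}\supseteq L .
\]
It gives each tuple $z$ the same labels as $L$ does. A violation of (L2) would thus make some $c\in U$ adjacent to tuples with inequivalent $L$-labels. This contradicts $(\dagger)$, so $L'=L$ by maximality. The symmetric argument applies to $V$. Hence labels propagate along every edge of $F\cap(U\times V)$. A walk from $a_0$ to $a_1$ would give $a_1$ the label $w_0$, contrary to (L2).

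(2) Starring a quantified variable of $U$ or $V$ defines a superset with fewer quantified variables. This superset must contain a neutral element. Starring $x$ makes $x$ neutral.

It remains to treat a variable $y_i$. Star it in $F$ and project it out of $L$. The result satisfies (L1), but is not a link, since $m$ was least. So there are $(c,z,w),(c',z',w')\in L$ with $w,w'$ inequivalent and $F(c,z^*)$, where $z^*$ is $z'$ with its $i$th entry starred. We also have $F(c',z^*)$, so $z^*$ is neutral by $(\dagger)$. Take witnesses for $V(z')$ and star $y_i$.

(3) Let $\Lambda(x,w)$ be $\exists\bar y\,L(x,\bar y,w)$. By (L2), all labels of $a_\eps$ are equivalent to $w_\eps$. \qed
\end{proof}

\subsection{Main Construction}

Let $G$ be a bipartite graph with distinct left vertices $s$ and $t$. Give each other left vertex $u$ an atom $x_u$, and each right vertex $u$ a tuple of atoms $\bar y_u$. Put $x_s=k_{a_0}$ and $x_t=k_{a_1}$. The theory $W_G$ consists of
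\begin{itemize}
\item the frame;
\item a copy of $U(x_u)$ or $V(\bar y_u)$ for each vertex $u\neq s,t$;
\item a copy of $F(x_u,\bar y_{u'})$ for each edge $uu'$.
\end{itemize}
Let $N_u$ be the set of non-frame atoms belonging to $u$, including the quantified atoms of its copy. Edges introduce no atoms. A vertex $u$ is \emph{intact} in $S$ if $N_u\subseteq S$; in particular, $s$ and $t$ are always intact.

\begin{lemma}\label{lem:model}
Let $C$ be a set of vertices other than $s,t$, and choose one atom of $N_u$ for each $u\in C$. Let $\lambda:G-C\to\{0,1\}$ be constant on components, with $\lambda(s)=0$ and $\lambda(t)=1$. Then $W_G$ has a model that stars exactly the chosen atoms and gives each $u\notin C$ the value $a_{\lambda(u)}$ or $b_{\lambda(u)}$, according to its side.
\end{lemma}

\begin{proof}
Put $k_d=d$, give the vertices outside $C$ the stated values with suitable witnesses, and apply Lemma~\ref{lem:link}(2) at the vertices of $C$. An edge either carries some pair $(a_\eps,b_\eps)$ or has a neutral end. \qed
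\end{proof}

Call $K'\subseteq K$ \emph{tight} if $K'\cup\bigcup_uN_u$ is not restorable in $W_\Pi$ for any path $\Pi$ from $s$ to $t$ of length at least $4$. By Lemma~\ref{lem:link}(1), $K$ is tight. Fix an even $\ell\geq4$ such that each non-tight set has a witnessing path of length at most $\ell$.

\begin{theorem}\label{thm:sim}
Let $s$ and $t$ have distance at least $\ell$ in $G$. Then $S$ fails to be restorable in $W_G$ iff $S\cap K$ is tight and a path of intact vertices joins $s$ to $t$.
\end{theorem}

\begin{proof}
If both conditions hold and $\Pi$ is the path, then $W_\Pi\subseteq W_G$ has no $S$-model. If there is no such path, Lemma~\ref{lem:model} gives an $S$-model: let $C$ consist of the vertices that are not intact, and choose atoms outside $S$.

Finally, suppose $S\cap K$ is not tight. Let $\Pi=u_0u_1\dots u_n$ be a witnessing path, where $4\leq n\leq\ell$. Map $t$ to $u_n$, and each vertex at distance $i<n$ from $s$ to $u_i$. Map the remaining left vertices to $u_{n-2}$ and the remaining right vertices to $u_{n-1}$. This is a graph homomorphism under which only $s$ and $t$ reach the ends of $\Pi$. Composing it with the witnessing model of $W_\Pi$ gives a model of $W_G$ that stars only atoms of $K\setminus S$. \qed
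\end{proof}

Taking $G$ to be a long path produces large conflicts. Together with Lemma~\ref{lem:csp}, this shows that a language has conflicts of bounded size exactly if its template has finite duality.

\subsection{Encoding Satisfiability}

A vertex set $T$ with $s,t\in T$ and $v\notin T$ is \emph{pivotal} for $v$ if $s$ and $t$ are disconnected in $G[T]$ but connected in $G[T\cup\{v\}]$. The next lemma is a bipartite variant of Bienstock's construction~\cite{Bienstock}; hardness for bipartite graphs is due to Mezzini~\cite{Mezzini}. We include a proof because we need the additional properties.

\begin{lemma}\label{lem:graph}
From a CNF formula $\chi$ one can compute in polynomial time a bipartite graph $G$ with left vertices $s,t,v$, such that $v$ has a pivotal set iff $\chi$ is satisfiable. The vertex $s$ is the free end of a pendant path of length $\ell$ avoiding $t$ and $v$. The vertex $v$ has exactly two neighbours $e,e'$. If $\chi$ is satisfiable, some pivotal set joins $s$ to $e$ and $t$ to $e'$.
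\end{lemma}

\begin{proof}
Let $\chi$ have $r\geq1$ clauses and an even number $n$ of variables. Take left vertices $j_0,\dots,j_n$ and right vertices $j'_0,\dots,j'_n$. For $1\leq i\leq n$ and $\eps\in\{0,1\}$, add the paths
\[
j_{i-1}\ \alpha_i^\eps\ \beta_i^\eps\ j'_i
\qquad\text{and}\qquad
j'_{i-1}\ \gamma_i^\eps\ \kappa_i^\eps\ j_i,
\]
and the edges $\alpha_i^\eps\gamma_i^\neps$ and $\beta_i^\eps\kappa_i^\neps$.

Put $e_0=j'_n$ and add right vertices $e_1,\dots,e_r$. For each literal of clause $k$, add a \emph{literal vertex} adjacent to $e_{k-1}$, $e_k$, $\alpha_i^\eps$, and $\kappa_i^\eps$, where giving variable $i$ the value $\eps$ falsifies the literal. Put $e'=e_r$ and add the path $j_n\,e\,v\,e'$. Join $s$ to $j_0$ by a path of length $\ell$, and $t$ to $j'_0$ by an edge.

Given a satisfying assignment $(\eps_i)$, delete $v$, the vertices with subscript $i$ and superscript $1-\eps_i$, and all literal vertices except one true literal per clause. Two paths remain, from $s$ to $e$ and from $t$ to $e'$, with no edge between them.

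Conversely, let $T$ be pivotal. The components of $s$ and $t$ in $G[T]$ each contain one of $e,e'$, and no vertex of $T$ is adjacent to both components. We show by induction on $i$ that $j_i$ lies in one of them and $j'_i$ in the other. We also show that, for some $\eps_i$, the set $T$ contains exactly the four vertices of stage $i$ with superscript $\eps_i$, and no literal vertex adjacent to these.

The case $i=0$ is clear. For the step, let $X$ and $Y$ be the components containing $j_{i-1}$ and $j'_{i-1}$. By induction, they can continue only into stage $i$, whose subscript we omit.
\begin{itemize}
\item $X$ contains some $\alpha^\eps$. Then $Y$ cannot contain $\gamma^\neps$, so it contains $\gamma^\eps$. This excludes $\alpha^\neps$ and $\gamma^\neps$ from $T$.
\item $Y$ must continue to $\kappa^\eps$. This excludes the literal vertices adjacent to $\alpha^\eps$, so $X$ must continue to $\beta^\eps$.
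\item Now $j'_i\notin Y$, so $\beta^\neps$ is a dead end for $Y$. Thus $j_i\in Y$, which excludes $\kappa^\neps$.
\item Hence $j'_i\in X$, which excludes $\beta^\neps$.
\end{itemize}
This completes the induction. Since $e$ is adjacent to $j_n$, the component of $e_0$ must reach $e_r$. It can do so only through a literal vertex of every clause. These literals are true under $(\eps_i)$. \qed
\end{proof}

A \emph{fixed query} is a formula that depends only on $\Gamma$, with its atoms named in the input.

\begin{theorem}\label{thm:np}
If $H$ does not have finite duality, then $\Conf(\Gamma)$ is $\NP$-hard. If $\Gamma$ also has facts, then $\vdash_c$ is $\NP$-hard and $\vdash_s,\vdash_p$ are $\coNP$-hard, each for a fixed query.
\end{theorem}

\begin{proof}
Take $G$ from Lemma~\ref{lem:graph}. Suppose $S$ is restorable in $W_G$ and $S\cup\{x_v\}$ is not. By Theorem~\ref{thm:sim}, the vertices intact in $S$ form a pivotal set. Conversely, a pivotal set $T$ yields such an $S$, namely
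\[
S=K\cup\bigcup_{u\in T}N_u\cup(N_v\setminus\{x_v\}).
\]
So $x_v$ lies in a conflict iff $\chi$ is satisfiable. From now on, let $\Gamma$ have facts.

\smallskip\noindent\emph{Skeptical and prudent consequence.}
Replace the parameters of $\Lambda$ by quantified variables with facts, and add a copy of $\Lambda(x_v,q)$, where $q$ is new. The query is a formula stating that $(x_v,q)\in\Lambda$.

If $\chi$ is satisfiable, the set $S$ above shows that some maximal restorable set omits $x_v$. That set does not entail the query, since no value of $q$ is related to both $a_0$ and $a_1$.

Let $\chi$ be unsatisfiable and let $S$ be restorable. We claim that $W_G$ has an $S$-model with $x_v\in\{a_0,a_1\}$. If $S\cap K$ is tight, the intact vertices do not connect $s$ to $t$, even after $v$ is added. Apply Lemma~\ref{lem:model}, with $C$ the non-intact vertices other than $v$.

Otherwise, take a witnessing model on a path of length $n\leq\ell$. In it, each $k_d$ has value $d$ or $*$. If $x_t$ is starred, keep the frame values and give all vertices of $G$ other than $t$ the values $a_0,b_0$. If $x_t=a_1$, copy the model to the first $n$ edges of the pendant path, and use the values $a_1,b_1$ from there on. This proves the claim.

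The model extends, without further stars, to the copy of $\Lambda$. Hence $x_v$, $q$, and all atoms of that copy are free, and the query follows prudently and skeptically.

\smallskip\noindent\emph{Credulous consequence.}
Form $G'$ by replacing $v$ with leaves $v_0$ and $v_1$, adjacent to $e$ and $e'$, respectively. Use $W_{G'}$ and the query
\[
\bigwedge_{d\in D}(k_d=d)\ \wedge\ x_{v_0}\neq a_1\ \wedge\ x_{v_1}\neq a_0 .
\]
If $\chi$ is satisfiable, restore $K$ and the atoms of $v_0$, $v_1$, and the pivotal set from Lemma~\ref{lem:graph}. This set is restorable, and it entails the query by Lemma~\ref{lem:link}(1).

Conversely, a restorable $S$ entailing the query contains $K$, so its intact vertices do not connect $s$ to $t$. Let $C$ consist of the non-intact vertices other than $v_0,v_1$. In $G'-C$, the vertex $v_0$ is connected to $s$ and $v_1$ to $t$, since otherwise Lemma~\ref{lem:model} would falsify the query. Hence $v$ has a pivotal set in $G$. \qed
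\end{proof}

\subsection{Encoding Quantified Boolean Formulas}

Now suppose that $H$ has no WNU polymorphism. Choose $A_0,A_1$ as in Proposition~\ref{prop:bit}, with $B=A_0\cup A_1$ as small as possible. Then
\begin{quote}
$(\ddagger)$ every definable set meeting both $A_0$ and $A_1$ contains $B$,
\end{quote}
since otherwise we could intersect $A_0$ and $A_1$ with it. Name two elements of $D$ so that $0\in A_0$ and $1\in A_1$.

Call $M\subseteq D$ \emph{$\eps$-switchable} if $\eps\in M$, $\neps\notin M$, and there are a definable $R\subseteq D^2$ and $\sigma\in\{0,1\}$ with
\[
R(\sigma,\cdot)=M\qquad\text{and}\qquad R(1-\sigma,\cdot)\supseteq\{0,1\}.
\]
The set $A_\eps$ is $\eps$-switchable. Fix a maximal $\eps$-switchable set $M_\eps$. By $(\ddagger)$, it is disjoint from $A_\neps$.

We need a definition $C_\eps(u;x_1,x_2,x_3;y_1,y_2,y_3)$ that approximates the clause ``$u=1$, or some $x_j$ is $\eps$, or the $y_j$ are not all equal''. The requirements are as follows.
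\begin{itemize}
\item[(C1)] Let $u,y_1,y_2,y_3\in\{0,1\}$ and $x_1,x_2,x_3\in M_\eps\cup\{\neps\}$. Then $C_\eps$ holds if $u=1$, or some $x_j\in M_\eps$, or the $y_j$ are not all equal.
\item[(C2)] $C_\eps(0;\neps,\neps,\neps;d,d,d)$ fails for every $d\in D$.
\end{itemize}
Such a definition exists. With $R,\sigma$ witnessing that $M_\eps$ is switchable, take
\[
\exists u_1u_2u_3\ \bigwedge_jR(u_j,x_j)\wedge
\Bigl[u\in A_1\vee\bigvee_j u_j\in A_\sigma\vee\{y_1,y_2,y_3\}\text{ meets }A_0\text{ and }A_1\Bigr].
\]
The bracket is a relation on $B$, definable by Proposition~\ref{prop:bit}. For (C1), put $u_j=\sigma$ if $x_j\in M_\eps$, and $u_j=1-\sigma$ otherwise. For (C2), the set $\{c\mid R(c,\neps)\}$ contains $1-\sigma$ but not $\sigma$, so it avoids $A_\sigma$ by $(\ddagger)$.

Among all definitions satisfying (C1) and (C2), fix $C_\eps$ with the fewest quantified variables. Likewise, fix $Z(x)$ with the fewest quantified variables subject to
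\[
\{0,1\}\subseteq Z\qquad\text{and}\qquad Z\cap M_0\cap M_1=\emptyset ;
\]
the set $B$ meets these conditions. If $\Gamma$ has facts, we make both choices among definitions without parameters. This is possible because facts can replace parameters.

Put $Z_\eps=Z\cap M_\eps$, so that $\eps\in Z_\eps$ and $Z_\eps\cap M_\neps=\emptyset$. We abbreviate
\[
C_\eps[x_1,x_2,x_3]\ =\ \exists y\ C_\eps(0;x_1,x_2,x_3;y,y,y).
\]
After minimisation, $C_\eps$ may accept many unintended tuples. Maximality of $M_\eps$ ensures that unit propagation nevertheless remains valid.

\begin{lemma}\label{lem:prop}
For values in $D$, the following hold.
\begin{enumerate}
\item If $C_\eps[x,x,x]$, then $x\in M_\eps$.
\item If $x_1,x_2\in Z_\neps$ and $C_\eps[x_1,x_2,x]$, then $x\in M_\eps$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider the sets
\begin{align*}
E_0&=\{x\mid C_\eps[x,x,x]\}, &
E_2&=\{x\mid\exists x_1\in Z_\neps\ C_\eps[x_1,x,\neps]\},\\
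E_1&=\{x\mid C_\eps[x,\neps,\neps]\}, &
E_3&=\{x\mid\exists x_1,x_2\in Z_\neps\ C_\eps[x_1,x_2,x]\}.
\end{align*}
Each contains $M_\eps$ by (C1). In the definition of $E_i$, turn the first argument of $C_\eps$ back into a free variable. This gives a definable $R$ with $R(0,\cdot)=E_i$ and, by (C1), $R(1,\cdot)\supseteq\{0,1\}$. So $E_i=M_\eps$ as soon as $\neps\notin E_i$.

For $E_0$ and $E_1$, this condition is (C2). For $i=2,3$ in turn, $\neps\in E_i$ would give an element of $Z_\neps\cap E_{i-1}=Z_\neps\cap M_\eps=\emptyset$. \qed
\end{proof}

The \emph{choice gadget} $J(p)$ consists of copies of $Z(p)$, $C_0[p,p,p]$, and $C_1[p,p,p]$. Its \emph{own} atoms are $p$ and the fresh atoms of these copies. A value is \emph{wild} if it lies in $(M_0\cap M_1)\cup\{*\}$. By (C1), a copy of $C_\eps[x_1,x_2,x_3]$ can be satisfied, without starring its fresh atoms, whenever one argument is wild and the others are wild or in $\{0,1\}$.

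\begin{lemma}\label{lem:choice}
For each own atom of $J(p)$, there is a model of $J(p)$ with $k_d=d$ that stars exactly this atom and makes $p$ either wild or an element of $\{0,1\}$.
\end{lemma}

\begin{proof}
If the atom is $p$, then $p$ is wild. If it is a quantified atom of $Z$, minimality of $Z$ allows a value of $p$ in $M_0\cap M_1$.

Otherwise it belongs to the copy of some $C_\eps[p,p,p]$. Put $p=\neps$, which satisfies the other two copies. If the atom is $y$, apply (C1) with unequal $y_j$ and then star these positions. If it is a quantified atom of $C_\eps$, starring it preserves (C1). By minimality it destroys (C2), which provides the required values. \qed
\end{proof}

\begin{theorem}\label{thm:sigma}
If $H$ has no WNU polymorphism, then $\Conf(\Gamma)$ is $\Sigma_2^P$-hard. If $\Gamma$ also has facts, then $\vdash_c$ is $\Sigma_2^P$-hard and $\vdash_s,\vdash_p$ are $\Pi_2^P$-hard, each for a fixed query.
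\end{theorem}

\begin{proof}
Deciding $\Phi=\exists X\forall Y\,\neg\chi(X,Y)$, with $\chi$ in CNF, is $\Sigma_2^P$-complete~\cite{Wrathall}. For an assignment $\xi$ to $X=\{X_1,\dots,X_n\}$, apply Proposition~\ref{prop:drs} with $k=|D|$ to $\chi(\xi,Y)$, and call the result $\mathcal G_\xi$. After padding, all $\mathcal G_\xi$ have the same vertex set, of polynomial size.

In polynomial time, construct a circuit that has one output for each triple of vertices and computes from $\xi$ whether this triple is an edge of $\mathcal G_\xi$. We may assume that its inputs are the literals over $X$ and its gates are binary conjunctions and disjunctions.

\smallskip\noindent\emph{The theory.}
$W$ contains the frame and has an atom for each hypergraph vertex. It also has the following \emph{signal atoms} and copies. Every signal atom carries one copy of $Z$.
\begin{itemize}
\item The input $X_i$ is represented by a signal atom $p_i$ with the gadget $J(p_i)$. The input $\neg X_i$ is represented by a signal atom $p_i'$ with $C_1[p_i,p_i,p_i']$.
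\item Each gate is represented by a signal atom. A \emph{rule} $g,g'\Rightarrow g''$ consists of a new signal atom $r$ with $C_0[g,g',r]$ and $C_1[r,r,g'']$. A gate $g''=g\wedge g'$ has this rule. A gate $g''=g\vee g'$ has the rules $g,g\Rightarrow g''$ and $g',g'\Rightarrow g''$.
\item There is a distinguished signal atom $q$ with $C_1[q,q,q]$.
\item A triple $e=\{y,y',y''\}$ with output $g$ has a signal atom $r_e$ with $C_0[g,q,r_e]$ and $C_1(0;r_e,r_e,r_e;y,y',y'')$.
\end{itemize}
Given $\xi$ and a value of $q$ in $\{0,1\}$, the \emph{standard values} are obtained by evaluating the circuit and putting $r=\neg(g\wedge g')$ and $r_e=\neg(g\wedge q)$. We show that $q$ lies in a conflict iff $\Phi$ is true.

\smallskip\noindent\emph{Suppose $\Phi$ is true}, with witness $\xi$. Let $S$ contain all atoms except $q$ and, for each $i$, the atom $y$ in the copy of $C_{1-\xi_i}[p_i,p_i,p_i]$ in $J(p_i)$. Take $k_d=d$ and the standard values for $q=0$, and give the hypergraph vertices the value $0$. After starring the omitted atoms, (C1) extends this to an $S$-model.

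Assume there is an $(S\cup\{q\})$-model, normalised so that $k_d=d$. By Lemma~\ref{lem:prop}(1), we have $p_i\in Z_{\xi_i}$ and $q\in Z_1$. By Lemma~\ref{lem:prop}(2) and induction along the circuit, each input or gate true under $\xi$ has its value in $Z_1$. Hence $r_e\in Z_0$ for every edge $e$ of $\mathcal G_\xi$. As $\mathcal G_\xi$ is not $|D|$-colourable, the three atoms of some edge $e$ have the same value. Lemma~\ref{lem:prop}(1) then gives $r_e\in M_1$, a contradiction. So $q$ lies in a conflict.

\smallskip\noindent\emph{Suppose $\Phi$ is false}, and let $S$ be restorable. There are two cases.

(a) $S$ omits an own atom of each $J(p_i)$. Apply Lemma~\ref{lem:choice} to these atoms. Let $\xi_i$ be the value of $p_i$, or $0$ if that value is wild. Give the other signal atoms their standard values for $\xi$ and $q=1$, and give the vertices a $2$-colouring of $\mathcal G_\xi$. By (C1), all remaining copies can be satisfied without further stars. This is an $S$-model with $q=1$.

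(b) $S$ contains all own atoms of some $J(p_i)$. This can happen when $S$ omits part of the frame. Define a map on atoms as follows. It fixes the frame and sends every signal atom to $p_i$. It sends the fresh atoms of each copy of $Z$, $C_0$, or $C_1$ to their counterparts in $J(p_i)$. It sends all hypergraph vertices to the atom $y$ of the copy of $C_1[p_i,p_i,p_i]$. Every constraint of $W$ is thereby mapped to a constraint of the frame or of $J(p_i)$. Composing this map with an $S$-model gives a model that stars only atoms of $K\setminus S$.

In both cases $S\cup\{q\}$ is restorable, so $q$ is free.

\smallskip\noindent\emph{Consequence relations.}
Let $\Gamma$ have facts, and let $W'$ be $W$ without the copy of $C_1[q,q,q]$. Now $k_0$ is the only frame atom used in the copies, and it occurs only as the first argument of $C_\eps$.

Suppose $\Phi$ is false. Then every set $S$ restorable in $W'$ has an $S$-model with $q=1$. If $k_0\notin S$, give all signal atoms and vertices the value $1$, apply (C1) with $u=1$, and star $k_0$. If $k_0\in S$, its value is $0$, so Lemma~\ref{lem:prop}(1) rules out case (b), and case (a) applies.

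Suppose $\Phi$ is true. For the set $S$ constructed above, $W'$ has an $S$-model with $q=0$. It has none with $q=1$, because $1\in Z_1$.

Thus $W'\vdash_c q\neq1$ iff $\Phi$ is true. Moreover, $q$ is free in $W'\cup\{q=1\}$ iff $\Phi$ is false. That theory entails $q=1$, skeptically or prudently, exactly when $q$ is free. \qed
\end{proof}

\section{Complexity Issues}\label{sec:compl}

We represent a $\Gamma$-theory by one table of argument tuples for each scheme. Hardness refers to polynomial-time many-one reductions. By Proposition~\ref{prop:llt}, every template falls under exactly one column of Table~\ref{tab}.

\begin{table}[t]
\caption{Complexity according to the template. The first row holds for every language, the others for languages with facts. For consequence relations, membership holds for every fixed query and hardness for some fixed query.}\label{tab}
\centering
\begin{tabular}{|l|c|c|c|}
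\hline
 & finite duality & WNU, no finite duality & no WNU\\
\hline
$\Conf(\Gamma)$ & in $\AC$ & $\NP$-complete & $\Sigma_2^P$-complete\\
\hline
$\vdash_c$ & in $\AC$ & $\NP$-complete & $\Sigma_2^P$-complete\\
$\vdash_p$ & in $\AC$ & $\coNP$-complete & $\Pi_2^P$-complete\\
$\vdash_s$ & in $\coNP$ & $\coNP$-complete & $\Pi_2^P$-complete\\
\hline
\end{tabular}
\end{table}

\begin{theorem}\label{thm:main}
Let $\Gamma$ be a language over a finite domain, with template $H$. Then $\Conf(\Gamma)$ is
\begin{enumerate}
\item first-order definable, and hence in $\AC$, if $H$ has finite duality;
\item $\NP$-complete if $H$ has a WNU polymorphism but not finite duality;
\item $\Sigma_2^P$-complete if $H$ has no WNU polymorphism.
\end{enumerate}
If $\Gamma$ has facts, the remaining entries of Table~\ref{tab} hold as well.
\end{theorem}

\begin{proof}
The lower bounds are Theorems~\ref{thm:np} and~\ref{thm:sigma}.

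Restorability is always in $\NP$. By Lemma~\ref{lem:csp} and Proposition~\ref{prop:bz}, it is in $\mathrm P$ if $H$ has a WNU polymorphism. If $\Gamma$ has facts and $\varphi$ is fixed, Lemma~\ref{lem:basic}(3) decides $\varphi\in\Th(S)$ by a constant number of restorability tests. Polynomially many such tests verify each of the following certificates.
\begin{itemize}
\item For $p$ lying in a conflict: a restorable $S$ that cannot be extended by $p$.
\item For $W\vdash_c\varphi$: a restorable $S$ with $\varphi\in\Th(S)$.
\item For $W\not\vdash_s\varphi$: a maximal restorable $S$ with $\varphi\notin\Th(S)$.
\item For $W\not\vdash_p\varphi$: a set $S$ with $\varphi\notin\Th(S)$, together with a certificate of the first kind for every atom outside $S$.
\end{itemize}
This proves all upper bounds other than $\AC$.

Under finite duality, conflicts have at most $k$ atoms for some constant $k$. For a tuple of atoms of fixed length, restorability is first-order expressible: one of finitely many assignments, with all other atoms starred, violates no instance in the tables. So membership in a conflict, and hence freeness, is first-order definable.

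By Lemma~\ref{lem:basic}(3), $W\vdash_p\varphi$ iff every $W_\eta$ has a conflict consisting of atoms free in $W$. Similarly, $W\vdash_c\varphi$ iff one can choose a conflict of each $W_\eta$ so that their union is restorable in $W$. For fixed $\varphi$, both conditions are first-order expressible. \qed
\end{proof}

For a Boolean illustration, the facts together with $x\vee y$ give the first case. Adding $\neg x\vee y$ gives the second. Adding all clauses of length three gives the third.

The theorem also has a purely combinatorial form.

\begin{corollary}\label{cor}
Let $A$ be a finite relational structure with at least two elements. Given a structure $G$ and an element $v$, consider the problem of deciding whether $v$ lies in a minimal induced substructure of $G$ that has no homomorphism to $A$. It is in $\AC$ if $A$ has finite duality, $\NP$-complete if $A$ has a WNU polymorphism but not finite duality, and $\Sigma_2^P$-complete otherwise.
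\end{corollary}

\begin{proof}
Full relations affect neither the problem nor the two conditions. Write each other relation $R$ as $\bigwedge_{\bar d\notin R}\bigvee_i x_i\neq d_i$. This scheme is true as soon as one argument is starred. So the template is $A$ up to full relations, and $S$ is restorable iff $G[S]$ maps to $A$. \qed
\end{proof}

For $A=K_2$, the minimal substructures are the induced odd cycles, and the hardness goes back to Bienstock~\cite{Bienstock}. For $A=K_3$, they are the $4$-vertex-critical induced subgraphs.

The closest earlier results on signed systems are the bounds for unrestricted Boolean theories in~\cite{BSTW}, and those of Coste-Marquis and Marquis~\cite{CM}, who also prove intractability for particular Boolean fragments. The starred semantics is a finite-domain form of Priest's minimally inconsistent LP~\cite{Priest}, and is related to restoring consistency by forgetting variables~\cite{LM}.

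For the removal of formulas instead of atoms, Liberatore~\cite{Liberatore} obtains $\Sigma_2^P$-completeness for unrestricted clauses. Creignou, Egly, and Schmidt~\cite{CES} classify related argumentation problems over Boolean constraint languages. Bienvenu, Figueira, and Lafourcade~\cite{BFL} study the relevance of facts to queries, and recall that minimal supports of bounded size give tractability. Our $\AC$ bounds use the same idea.

Larose and Tesson~\cite{LT} prove that $\mathrm{CSP}(H)$ is hard for logarithmic space whenever $H$ lacks finite duality, also by encoding connectivity. Their reduction concerns the satisfiability of a whole instance. Theorem~\ref{thm:sim} has to control every subset of its atoms, which is what Lemma~\ref{lem:link} provides.

\section{Discussion}\label{sec:disc}

The classification tells us which tool is needed to find the atoms that every extension restores. If conflicts are bounded, a first-order database query suffices. If they are unbounded and the template has a WNU polymorphism, the task for each atom is equivalent to a satisfiability test. For all other languages, the quantifier alternation used in~\cite{BSTW} cannot be removed by a polynomial-time translation unless the polynomial hierarchy collapses.

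The absence of further tractable cases depends on the fact that signed systems give up atoms. It fails if one gives up formulas. For $2$-colouring, the minimal inconsistent sets of edges are the odd cycles, and these have unbounded size. Yet an edge lies on an odd cycle exactly if its block is not bipartite, which can be tested in polynomial time.

Our results on consequence concern unsigned queries, atom-level defaults, and languages with facts. We have not classified skeptical consequence within the case of finite duality. Nor have we classified the signed, occurrence-level, or hierarchic variants of~\cite{BSTW}. The occurrence-level variants are close to the removal of formulas, so they may have additional tractable cases.

\end{document}
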